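# Rigidity of the Hebb Embedding of Half-Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Tishby and Troyansky proposed to represent a hypothesis by its labels on random inputs, to represent an input by its labels under random hypotheses, and to recover all other labels by a Hebb rule. We ask for which input distributions and priors the error of this rule tends to zero when the concepts are themselves half-spaces.

We consider half-spaces through the origin of $\mathbb R^n$, arbitrary priors, and input distributions that give no mass to hyperplanes. Errors are measured on an independent test hypothesis and test input of full support, the latter also giving no mass to hyperplanes.

Our main result is that for $n\ge3$ the error tends to zero if and only if the input directions are those of a Gaussian $N(0,\Sigma)$ and the hypothesis directions are those of $N(0,\Sigma^{-1})$. No density or smoothness is assumed. For half-spaces with a bias, in two or more variables, this characterizes the multivariate Cauchy distribution. For $n=2$, in contrast, every such input distribution of full support has exactly one matching symmetric prior.

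## 1 Introduction

A learning class carries two metrics: the probability that two hypotheses disagree on a random input, and the probability that two inputs are separated by a random hypothesis. Tishby and Troyansky [1] built an embedding that treats the two symmetrically. One draws inputs $x_1,\dots,x_M$ from a distribution $D$ and hypotheses $h_1,\dots,h_M$ from a prior $P$, and predicts the label $h(x)$ by

$$\operatorname{sgn}\sum_{i,j}h(x_i)\,h_j(x_i)\,h_j(x).\tag{1}$$

They argued that the error tends to zero for "informative" classes, and suggested that geometric concepts are informative under typical distributions.

The first class to examine is that of half-spaces. By symmetry, (1) works when both distributions are uniform on the sphere. When $D$ is not uniform, the learner is still free to choose $P$, and so has an infinite-dimensional family of representations with which to compensate. This raises our question: *which input distributions have a matching prior?*

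In Section 3 we show that vanishing error forces an integral equation on the pair $(P,D)$, and we solve it in the plane. There the compensation is perfect for every non-atomic $D$ of full support. The matching prior is $D$ turned through a right angle.

Our main result is in Section 4. Let $n\ge3$, let $D$ give no mass to hyperplanes, and test the rule with full support as in Definition 3. Then the only solutions are the uniform pair and its images under linear changes of coordinates. For every other such $D$, the large-sample error stays above a positive constant, however the $h_j$ are chosen. In Section 5 we relate this to the argument of [1]. We also show that for balls and polynomial thresholds no input density has a matching prior.

For fixed $P$, rule (1) is a kernel mean classifier [4], and its correctness is a condition of the kind assumed in the theory of similarity functions [5]. The closest earlier results concern the linear kernel. Hebbian averaging learns half-spaces under the uniform distribution [2, 3], and Eaton [6] characterized spherical distributions by the condition $E[u\cdot X\mid v\cdot X]=0$ for all $u\perp v$. In our problem the kernel is a second unknown, and we know of no earlier characterization in this setting.

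Our proof borrows four classical ideas: Busemann's construction of Finsler metrics from measures on hyperplanes [7, 8], the hemispherical transform [9], John's equations for the X-ray transform [10], and the parallelogram criterion of Jordan and von Neumann [11].

## 2 Preliminaries

Let $n\ge2$, let $S$ be the unit sphere of $\mathbb R^n$, and put $\operatorname{sgn}0=0$.

**Definition 1 (Inputs and hypotheses).** Inputs $x$ and hypotheses $h$ are nonzero vectors, with label $h(x)=\operatorname{sgn}(h\cdot x)$. Multiplying an $x_i$ or an $h_j$ by a nonzero scalar does not change (1). We therefore normalize and symmetrize: a *distribution* is an even Borel probability measure on $S$. It is *diffuse* if every hyperplane through the origin has mass zero.

**Definition 2 (Metrics and Hebb score).** For an input distribution $D$ and a prior $P$, let

$$\rho_D(h,k)=\int h(y)k(y)\,dD(y),\qquad \rho_P(x,y)=\int k(x)k(y)\,dP(k),$$

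and put $d_D=(1-\rho_D)/2$ and $d_P=(1-\rho_P)/2$. The *Hebb score* is

$$G(h,x)=\int\rho_D(h,k)\,k(x)\,dP(k)=\int h(y)\,\rho_P(y,x)\,dD(y).\tag{2}$$

For diffuse distributions, $d_D$ and $d_P$ are the two disagreement pseudo-metrics, and they are continuous by dominated convergence. Rule (1) is the sign of the score of the two empirical distributions. An invertible change of coordinates $x\mapsto Lx$, $h\mapsto L^{-\top}h$ preserves all labels, and hence the metrics and the score.

**Definition 3 (Error).** Fix a test distribution $T=T_H\times T_X$, where both factors have full support and $T_X$ is diffuse. Set

$$\operatorname{err}(P,D)=T\{(h,x):(h\cdot x)\,G(h,x)<0\}.$$

The choice $T=P\times D$ of [1] is allowed whenever $P$ and $D$ have full support and $D$ is diffuse. Ties are counted in favour of the rule. In our positive results the limiting score has strictly the correct sign whenever $h\cdot x\ne0$.

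**Definition 4 (Hemispherical transform).** For a finite signed or vector measure $\nu$ on the unit sphere of $\mathbb R^m$, let $\mathcal H\nu(h)=\int\operatorname{sgn}(h\cdot y)\,d\nu(y)$. Let $\tilde\nu$ be the dilation-invariant measure on $\mathbb R^m\setminus\{0\}$ given by

$$\int\psi\,d\tilde\nu=\int\!\!\int_0^\infty\psi(ry)\,\frac{dr}{r}\,d\nu(y).$$

Part (a) of the next lemma is classical [9].

**Lemma 1.** *Let $\nu$ be odd.*

*(a) If $\mathcal H\nu=0$ almost everywhere, then $\nu=0$.*

*(b) If $\nu$ is $\mathbb R^m$-valued and $\mathcal H\nu(h)$ is a multiple of $h$ for every $h\neq0$, then $\partial_j\tilde\nu_l=\partial_l\tilde\nu_j$ in the weak sense on $\mathbb R^m\setminus\{0\}$, for all $j,l$.*

**Proof.** Write $\psi\in C_c^\infty(\mathbb R^m\setminus\{0\})$ as $\psi(z)=\int e^{ih\cdot z}\hat\psi(h)\,dh$. By oddness, for all large $R$,

$$\int\psi\,d\tilde\nu=i\int\hat\psi(h)\int\!\!\int_0^R\frac{\sin(r\,h\cdot y)}r\,dr\,d\nu(y)\,dh.$$

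The innermost integrals are uniformly bounded and tend to $\frac\pi2\operatorname{sgn}(h\cdot y)$. Hence $\int\psi\,d\tilde\nu=\frac{i\pi}2\int\hat\psi\,\mathcal H\nu$, which gives (a). It also gives (b), since

$$\int\partial_j\psi\,d\tilde\nu_l-\int\partial_l\psi\,d\tilde\nu_j=-\frac\pi2\int\hat\psi\,(h_j\mathcal H\nu_l-h_l\mathcal H\nu_j)=0.\qquad\square$$

**Proposition 2.** *A diffuse distribution $P$ is determined by $d_P$.*

**Proof.** Fix $x$. The function $\rho_P(x,\cdot)$ is the transform of the odd measure $k(x)\,dP(k)$. By Lemma 1(a) it determines $P$ outside the null set $x^\perp$. $\square$

We use two elementary formulas. Let $k,v$ be unit vectors and let $\psi$ be continuous with compact support. If $k\cdot v\neq0$, a change of variables gives

$$\int_{v^\perp}\psi\Big(z-\frac{k\cdot z}{k\cdot v}\,v\Big)dz=|k\cdot v|\int_{k^\perp}\psi.\tag{3}$$

If $\partial_v\psi$ is also continuous, then integrating along lines parallel to $v$ gives, for every unit $k$,

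$$\int\operatorname{sgn}(k\cdot y)\,\partial_v\psi(y)\,dy=-2(k\cdot v)\int_{k^\perp}\psi.\tag{4}$$

## 3 From vanishing error to balanced pairs

A continuous score that has the correct sign must vanish on the decision surface.

**Definition 5 (Balanced pair).** The pair $(P,D)$ is *balanced* if both distributions are diffuse and $G(h,x)=0$ whenever $h\cdot x=0$.

This definition is symmetric between the direct and the dual problem. The next theorem derives it with no assumption on the prior.

**Theorem 3.** *Let $D_j\to D$ and $P_j\to P$ weakly, where $D$ is diffuse. If $\operatorname{err}(P_j,D_j)\to0$, then $(P,D)$ is balanced.*

**Proof.** Call $x$ *regular* if $P(x^\perp)=0$. By Fubini's theorem, almost every $x$ is regular, both for Lebesgue measure and for any diffuse distribution.

For regular $x$ and any $h$, the function $(k,y)\mapsto h(y)k(y)k(x)$ is continuous $P\times D$-almost everywhere. The scores of $(P_j,D_j)$ therefore converge at $(h,x)$ to the score $G$ of $(P,D)$. By Fatou's lemma,

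$$(h\cdot x)\,G(h,x)\ge0\qquad T\text{-almost everywhere}.\tag{5}$$

The function $G$ is jointly continuous at each $(h,x)$ with $x$ regular. Since $T$ has full support, the inequality holds at all such pairs. Continuity in $h$ then gives $G(h,x)=0$ for regular $x$ and $h\perp x$.

It remains to show that every $x$ is regular. Suppose that $P(x^\perp)>0$, and take $h$ in the support of the restriction of $P$ to $x^\perp$. For almost every $v\in\mathbb R^n$, all the points $x\pm v/j$, $j\ge1$, are regular. Choose $h_j^\pm\to h$ orthogonal to them. Then

$$0=\lim_jG(h_j^\pm,x\pm v/j)=G(h,x)\pm\int_{x^\perp}\rho_D(h,k)\operatorname{sgn}(k\cdot v)\,dP(k).$$

So the last integral vanishes for almost every $v$. By Lemma 1(a), $\rho_D(h,k)=0$ for $P$-almost every $k\in x^\perp$. This is impossible, because $\rho_D(h,k)\to1$ as $k\to h$. $\square$

### 3.1 The plane

**Theorem 4.** *Let $n=2$, let $D$ be diffuse with full support, and let $D_j\to D$ weakly. Then $\operatorname{err}(P_j,D_j)\to0$ if and only if $P_j$ converges weakly to the rotation of $D$ through a right angle.*

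**Proof.** Parametrize the circle by $t\in\mathbb R/2\mathbb Z$ so that $D$ is uniform and the antipodal map is $t\mapsto t+1$. Describe a hypothesis by the first endpoint $b$ of its positive arc $(b,b+1)$. This endpoint is the hypothesis turned through a right angle.

For a diffuse prior $P$, let $s$ be twice the distribution function of $b$, extended by $s(t+1)=s(t)+1$. Then $d_P(t,u)=|s(u)-s(t)|$ for $|u-t|\le1$, and

$$G(b,t)=\int_b^{b+1}\big(1-2|s(u)-s(t)|\big)\,du\qquad(b\le t\le b+1).$$

Balance says that $s(b)=\int_b^{b+1}s(u)\,du-\frac12$. Differentiating gives $s'=1$, so $b$ has distribution $D$. Theorem 3 and weak compactness now prove necessity.

Conversely, if $s'=1$ then $G(b,b+r)=2r(1-r)>0$ for $0<r<1$, and $G$ is odd in the input. The scores of $(P_j,D_j)$ converge pointwise to $G$, so the errors tend to zero. $\square$

## 4 Rigidity in dimension three and above

**Definition 6 (Angular Gaussian).** For a positive definite matrix $\Sigma$, let $\Gamma_\Sigma$ be the distribution of the direction of an $N(0,\Sigma)$ vector. Its density on $S$ is proportional to $(x^\top\Sigma^{-1}x)^{-n/2}$, so it determines $\Sigma$ up to scale.

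**Theorem 5 (Rigidity).** *Let $n\ge3$, let $D$ be diffuse, and let $D_j\to D$ weakly. Let $P_j$ be arbitrary priors, and measure errors as in Definition 3. Then $\operatorname{err}(P_j,D_j)\to0$ if and only if, for some $\Sigma$,*

$$D=\Gamma_\Sigma\qquad\text{and}\qquad P_j\to\Gamma_{\Sigma^{-1}}\ \text{ weakly}.$$

**Remark 1.** Empirical distributions converge weakly almost surely. So rule (1) has almost surely vanishing error exactly when $(P,D)=(\Gamma_{\Sigma^{-1}},\Gamma_\Sigma)$ for some $\Sigma$.

**Remark 2.** The failure is uniform over priors. Suppose that $D$ is diffuse and not angular Gaussian. Then there are $\epsilon_0=\epsilon_0(D,T)>0$ and a weak neighbourhood of $D$ on which $\inf_P\operatorname{err}(P,\cdot)\ge\epsilon_0$, since otherwise some sequence would contradict the theorem. Hence, almost surely, for all large input samples, rule (1) has error at least $\epsilon_0$ for *every* list of hypotheses $h_j$. The list may have any length, carry nonnegative weights, and depend on the sampled inputs.

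**Remark 3.** Half-spaces with a bias on $\mathbb R^{n-1}$ correspond to inputs $x=(z,1)$. The symmetrized direction of $x$ is angular Gaussian exactly when $z$ has a density proportional to

$$\big(1+(z-z_0)^\top B(z-z_0)\big)^{-n/2}$$

with $B$ positive definite. These are the multivariate Cauchy distributions. Among distributions in two or more variables that give no mass to affine hyperplanes, they alone have a matching prior. In particular, Gaussian inputs have none.

**Notation.** In the lemmas below, $n\ge3$, $m=n-1$, and $(P,D)$ is balanced. Let $\Omega$ be the set of linearly independent pairs $(x,v)$. For a unit vector $x$, let $D_x$ be the distribution of the direction of the projection of $y\sim D$ on $x^\perp$. It is diffuse in $x^\perp$. Define $P_h$ in the same way.

Let $\phi_\epsilon$ be a smooth radial probability density on $\mathbb R^n$ that is positive exactly on the open ball of radius $\epsilon$. The *slab measure* at $x$ is

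$$d\mu_\epsilon(k)=\Big(\int_{k^\perp}\phi_\epsilon(y-x)\,dy\Big)\,dP(k).$$

Its weight is positive exactly when $|k\cdot x|<\epsilon$. If $x^\perp$ meets the support of $P$, then every $\mu_\epsilon$ is nonzero. A *slice* at $x$ is then any weak limit point $\mu$ of $\mu_\epsilon/\mu_\epsilon(S)$ as $\epsilon\to0$. It is an even probability measure on $S\cap x^\perp$, and it defines a seminorm $N_\mu(v)=\int|k\cdot v|\,d\mu(k)$.

The proof has three steps. First, balance determines $D_x$ from the local shape of $d_P$ at $x$, and this supplies all the regularity we need. Next, since the measures $D_x$ are projections of a single measure, they satisfy John's equations. Finally, these equations give a functional equation on each great circle, whose solutions are ellipses.

**Lemma 6.** *Every hyperplane meets the supports of $P$ and $D$. For every unit $x$ and every slice $\mu$ at $x$, the function $N_\mu$ is a norm on $x^\perp$, and $D_x$ has density $cN_\mu^{-m}$ for some $c>0$.*

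**Proof.** Assume first that $x^\perp$ meets the support of $P$. Let $h,v$ be orthonormal vectors in $x^\perp$. For $y$ near $x$ put

$$h_y=h-\frac{h\cdot y}{x\cdot y}\,x.$$

Then $h_y\perp y$, and $h_y$ is constant along lines parallel to $v$. Apply (4) to $\psi(y)=\phi_\epsilon(y-x)\rho_D(h_y,k)$. Balance gives

$$0=\int\partial_v\phi_\epsilon(y-x)\,G(h_y,y)\,dy=-2\int(k\cdot v)\int_{k^\perp}\phi_\epsilon(y-x)\,\rho_D(h_y,k)\,dy\,dP(k).$$

As $y\to x$, we have $\rho_D(h_y,k)\to\rho_D(h,k)$ uniformly in $k$. Dividing by $\mu_\epsilon(S)$ and passing to the limit yields

$$\int\rho_D(h,k)\,(k\cdot v)\,d\mu(k)=0.\tag{6}$$

We now work in $x^\perp\cong\mathbb R^m$. Write $N=N_\mu$ and $g(z)=\int\operatorname{sgn}(k\cdot z)\,k\,d\mu(k)$. Then $g(z)\cdot z=N(z)$ everywhere, and $g=\nabla N$ almost everywhere. The odd vector measure $\nu=gD_x$ has transform

$$\mathcal H\nu(h)=\int\rho_D(h,k)\,k\,d\mu(k).$$

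By (6) this is a multiple of $h$, so $\tilde\nu$ is curl-free by Lemma 1(b). Dilation invariance gives $z\cdot\nabla\tilde\nu_j=-m\tilde\nu_j$. Therefore the measure $u=z\cdot\tilde\nu=N\tilde D_x$ satisfies

$$\partial_ju=\tilde\nu_j+\sum_lz_l\,\partial_l\tilde\nu_j=(1-m)\tilde\nu_j\qquad\text{on }\mathbb R^m\setminus\{0\}.\tag{7}$$

Both $u$ and $\nabla u$ are locally finite measures. The mollifications of $u$ are thus locally bounded in $W^{1,1}$, and Rellich's theorem shows that $u$ is a locally integrable function. The set $\{N=0\}$ is a proper subspace, so it is $\tilde D_x$-null. Hence $\tilde D_x$ has a density $f$.

Equation (7) now says that $fN\in W^{1,1}_{\rm loc}$ and $\nabla(fN)=(1-m)f\nabla N$. Multiplying $fN$ by the locally Lipschitz function $N^{m-1}$ gives $\nabla(fN^m)=0$. Since $\mathbb R^m\setminus\{0\}$ is connected, $f=cN^{-m}$ with $c>0$. As $D_x$ has finite mass, $N^{-m}$ is integrable on the sphere. So $\{N\le1\}$ has finite volume, and $N$ is a norm.

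It remains to prove the first assertion. Fix $k_0$ in the support of $P$. Given any unit $h$, choose a unit $x$ orthogonal to $h$ and $k_0$. By the above, $D_x$ has full support. If $|h\cdot y|\ge\delta>0$ held on the support of $D$, it would also hold on the support of $D_x$, which is impossible for $m\ge2$. Thus every hyperplane meets the support of $D$. By symmetry the same holds for $P$. $\square$

For unit $x$ and $v\notin\mathbb Rx$, set $a(x,v)=cN_\mu(v)^{-m}$. This is the continuous density of $\tilde D_x$ at the projection of $v$, so it does not depend on the slice. Extend it to $\Omega$ by $a(\lambda x,v)=a(x,v)/|\lambda|$.

**Lemma 7.** *The function $a$ is positive and continuous on $\Omega$. In the weak sense it satisfies John's equations*

$$\partial_{x_i}\partial_{v_j}a=\partial_{x_j}\partial_{v_i}a.\tag{8}$$

**Proof.** Let $x_j\to x$ be unit vectors, and write $a(x_j,\cdot)=c_jN_{\mu_j}^{-m}$. Since $N_{\mu_j}\le1$ on $S$, the $c_j$ are bounded. Every subsequence has a further subsequence along which $c_j\to c'$ and $\mu_j\to\mu'$. Along it, $N_{\mu_j}\to N_{\mu'}$ locally uniformly.

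Also $D_{x_j}\to D_x$ weakly. Hence $a(x,\cdot)=c'N_{\mu'}^{-m}$ on the dense open set $\{N_{\mu'}>0\}$. It follows that $c'>0$ and that $N_{\mu'}$ is a positive multiple of $N_\mu$. So $a(x_j,\cdot)\to a(x,\cdot)$ locally uniformly off $\mathbb Rx$, which proves continuity.

The projection of $\tilde D$ along $x$ is $\tilde D_x$. For $\Psi\in C_c(\Omega)$ this gives

$$\iint a\,\Psi\,dv\,dx=\iiint\Psi(x,y+tx)\,dx\,dt\,d\tilde D(y),$$

with absolute convergence. Take $\Psi=\psi_{x_iv_j}-\psi_{x_jv_i}$, where $\psi\in C_c^\infty(\Omega)$. For fixed $y$ and $t$ the integrand equals

$$\partial_{x_i}\big[\psi_{v_j}(x,y+tx)\big]-\partial_{x_j}\big[\psi_{v_i}(x,y+tx)\big],$$

because the terms $t\psi_{v_iv_j}$ cancel. Its integral over $x$ is zero. $\square$

The next lemma identifies the line element of $d_P$.

**Lemma 8.** *There is a positive continuous function $F$ on $\Omega$ such that, for $t\ge0$,*

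$$d_P(x,x+tv)=\int_0^tF(x+sv,v)\,ds,\qquad d_P(x,v)=\int_0^\infty F(x+sv,v)\,ds.\tag{9}$$

*It has the following properties.*

1. *$F(x,\cdot)$ extends to a seminorm with kernel $\mathbb Rx$, and $F(x,v)\le C|v|/|x|$.*
2. *$a(x,v)=q(x)^{-n}F(x,v)^{-m}$, where $q$ is positive and continuous on $\mathbb R^n\setminus\{0\}$ and $q(\lambda x)=|\lambda|q(x)$.*
3. *$d_P$ is locally Lipschitz, and $\nabla_xd_P(x,v)=-\nabla_vF(x,v)$ almost everywhere.*

**Proof.** For $(x,v)\in\Omega$ and $k\sim P$, let $\tau=-(k\cdot x)/(k\cdot v)$. This is the point at which $t\mapsto k(x+tv)$ changes sign.

Choose a unit $h$ orthogonal to $x$ and $v$. The law of $\tau$ depends only on $P_h$. By the duals of Lemmas 6 and 7, $P_h$ has a positive density $b(h,k)$, which is jointly continuous, and hence bounded, on orthonormal pairs. By the coarea formula, $\tau$ has density $t\mapsto F(x+tv,v)$, where

$$F(x,v)=\frac1{|x|}\int_{S\cap h^\perp\cap x^\perp}|k\cdot v|\,b(h,k)\,dk.$$

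For $n=3$ the integral is a sum over two points. The density is continuous in $t$, so $F$ does not depend on the choice of $h$. Since $h$ can locally be chosen continuously, $F$ is continuous. Positivity, (9), and the bound in part 1 are immediate.

Integrating along lines parallel to $v$ and using (3) gives

$$\int\psi(y)F(y,v)\,dy=\int|k\cdot v|\Big(\int_{k^\perp}\psi\Big)dP(k)\qquad\text{for }\psi\in C_c(\mathbb R^n\setminus\mathbb Rv).\tag{10}$$

Let $x$ be a unit vector and take $\psi=\phi_\epsilon(\cdot-x)$. We obtain $F(x,v)=\lim_{\epsilon\to0}\int|k\cdot v|\,d\mu_\epsilon$. Passing to a sequence that defines a slice $\mu$ shows that $F(x,\cdot)$ is a positive multiple of $N_\mu$. As $F(\lambda x,v)=F(x,v)/|\lambda|$, part 1 follows. Moreover, $aF^m$ does not depend on $v$, and it is even and homogeneous of degree $-n$ in $x$. This is part 2.

The Lipschitz property follows from (9), part 1 and the triangle inequality. Finally, for $\psi\in C_c^\infty(\Omega)$,

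$$\iint d_P\,\nabla_x\psi=\iint k\operatorname{sgn}(k\cdot v)\Big(\int_{k^\perp}\psi(\cdot,v)\Big)dv\,dP(k)=-\iint F\,\nabla_v\psi.$$

The first equality is (4). The second is (10) with an integration by parts in $v$. $\square$

**Lemma 9.** *If $x,x'\notin\mathbb Rv$ and $d_P(x,v)=d_P(x',v)$, then*

$$q(x)F(x,v)=q(x')F(x',v).\tag{11}$$

**Proof.** Put $w=(qF)^{-n}$. By Lemma 8, $a$ is locally Lipschitz in $v$, locally uniformly in $x$. Since $m+1=n$,

$$\nabla_va=-m\,w\,\nabla_vF=m\,w\,\nabla_xd_P$$

almost everywhere. By (8) this field is curl-free in $x$. Test this statement against products $\psi_1(x)\psi_2(v)$, with $\psi_1$ in a countable dense family. It follows that for almost every $v$, the field $w(\cdot,v)\nabla r$, where $r=d_P(\cdot,v)$, is curl-free on $\mathbb R^n\setminus\mathbb Rv$.

Fix such a $v$, and let $z$ be the projection of $x$ on $v^\perp$. By (9), $r(x+tv)$ decreases from $1$ to $0$ as $t$ runs over $\mathbb R$, with continuous derivative $-F(x+tv,v)<0$. Thus $x\mapsto(z,r)$ is a locally bi-Lipschitz homeomorphism onto $(v^\perp\setminus\{0\})\times(0,1)$.

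Locally $w\nabla r=\nabla W$ for a Lipschitz function $W$. In the coordinates $(z,r)$, the chain rule gives $\nabla_zW=0$ and $\partial_rW=w$ almost everywhere. So $W$ is locally a function of $r$ alone, and the same holds for the continuous function $w$. Since $v^\perp\setminus\{0\}$ is connected, $w$ is globally a function of $r$. This proves (11) for almost every $v$.

For arbitrary $v$, choose $v_j\to v$ for which the lemma holds. By continuity and the strict monotonicity just noted, there are $t_j\to0$ with $d_P(x'+t_jv_j,v_j)=d_P(x,v_j)$. Apply (11) to these points and pass to the limit. $\square$

**Lemma 10.** *On every two-dimensional subspace $E$, the function $q$ is a Euclidean norm, and $\pi d_P$ is the angle measured in that norm.*

**Proof.** Orient $E$, and let $e(\theta)$ be its unit vector at polar angle $\theta$. By Lemma 8,

$$F(e(\theta),v)=p(\theta)\,|\det(e(\theta),v)|\qquad(v\in E),$$

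where $p$ is positive, continuous and $\pi$-periodic. Put $s(\theta)=\int_0^\theta p$.

The metric $d_P$ is additive along a half circle, since almost every hypothesis changes sign on it exactly once. Together with (9), this gives

$$d_P(e(\theta),e(\theta'))=s(\theta')-s(\theta)\qquad(\theta\le\theta'\le\theta+\pi).$$

In particular $s(\theta+\pi)=s(\theta)+1$. Define a continuous curve by

$$\eta(s(\theta))=q(e(\theta))\,p(\theta)\,e(\theta).$$

It satisfies $\eta(s+1)=-\eta(s)$. Apply (11) to $v=\eta(s)$ and the two directions in $E$ at distance $r$ from it. We get

$$\det(\eta(s-r),\eta(s))=\det(\eta(s),\eta(s+r))>0\qquad(0<r<1).$$

Thus the continuous function $s\mapsto\det(\eta(s),\eta(s+r))$ has periods $r$ and $1$. It is constant when $r$ is irrational. By continuity and $\eta(s+1)=-\eta(s)$, it is constant for every real $r$. Call its value $A(r)$.

Cramer's rule gives

$$\eta(s+t)=\frac{A(\tfrac12-t)\,\eta(s)+A(t)\,\eta(s+\tfrac12)}{A(\tfrac12)}.$$

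Let $U_s$ be the linear map that takes $\eta(0),\eta(\frac12)$ to $\eta(s),\eta(s+\frac12)$. Then $U_s\eta(t)=\eta(s+t)$ for all $t$. So the $U_s$ form a continuous one-parameter group with $U_1=-I$.

Averaging over this compact group gives an inner product on $E$ in which $U_s$ is a rotation through an angle $\omega s$. Here $\omega$ is an odd multiple of $\pi$, and $A>0$ on $(0,1)$ forces $\omega=\pi$. In this inner product, therefore, $\eta$ is a circle about the origin and $\pi d_P$ is the angle.

Finally, $\det(\eta,\eta')=A'(0)$ is constant. In the original polar coordinates,

$$\det(\eta,\eta')=|\eta|^2\,\frac{d\theta}{ds}=q(e(\theta))^2\,p(\theta)=q(\eta).$$

So $q$ is constant on that circle, and is a multiple of the corresponding norm. $\square$

**Proof of Theorem 5.** Suppose that the errors tend to zero, and let $P$ be any weak limit point of the $P_j$. By Theorem 3, $(P,D)$ is balanced.

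Put $q(0)=0$. By Lemma 10, the continuous function $q^2$ satisfies the parallelogram law on $\mathbb R^n$. Such a function is a quadratic form [11], here positive definite. Write $q(x)=|Lx|$ and change coordinates by $x\mapsto Lx$, $h\mapsto L^{-\top}h$. The new pair is balanced, and its metric $d_P$ is the ordinary angle divided by $\pi$. By Proposition 2, the new prior is uniform.

Every slice of the uniform prior is uniform, so Lemma 6 shows that every $D_x$ is uniform. Any two hypotheses lie in some $x^\perp$, and so $d_D$ is also the angle divided by $\pi$. By Proposition 2, the new input distribution is uniform.

In the original coordinates, $D=\Gamma_\Sigma$ and $P=\Gamma_{\Sigma^{-1}}$ with $\Sigma=(L^\top L)^{-1}$. Since $D$ determines $\Sigma$ up to scale, all limit points of the $P_j$ coincide. By compactness, $P_j\to\Gamma_{\Sigma^{-1}}$.

For the converse we may change coordinates so that both limits are uniform. Then $\rho_P(y,x)=\frac2\pi\arcsin(y\cdot x)$ on $S$. Let $y'$ be the reflection of $y$ in $x^\perp$. By (2),

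$$G(h,x)=\frac2\pi\int_{y\cdot x>0}\big(h(y)-h(y')\big)\arcsin(y\cdot x)\,dD(y).$$

We have $h\cdot y-h\cdot y'=2(h\cdot x)(x\cdot y)$. If $h\cdot x>0$, the integrand is therefore nonnegative, and it is positive near $y=x$. By oddness, $(h\cdot x)G(h,x)>0$ whenever $h\cdot x\neq0$. The scores of $(P_j,D_j)$ converge pointwise to $G$, so the errors tend to zero. $\square$

## 5 Discussion

### 5.1 Geometric interpretation

The metric $d_P$ is Busemann's construction for Hilbert's fourth problem [7], and great circles are its geodesics. Lemmas 6 and 8 describe balance in this geometry. Seen from any point, a random input lies in the direction of a uniformly random vector of the tangent unit ball. Theorem 5 shows that for balanced pairs in dimension $n\ge3$ the geometry must be round.

A similar division between the plane and higher dimensions occurs for intersection bodies. For $n\ge3$, a star body that is proportional to its second intersection body is a centred ellipsoid [12]. That result concerns a different equation, and we do not use it.

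### 5.2 Relation to "informative" classes

Averaging (2) gives

$$E_{P\times D}\big[h(x)G(h,x)\big]=E_{P\times P}\big[\rho_D(h,k)^2\big].$$

A lower bound on the variance of the errors thus makes the score correct *on average*. Lemma 8 of [1] passes to individual pairs by replacing the probability of agreement at a fixed input with its average over inputs. Theorem 5 shows how exceptional the pointwise conclusion is for half-spaces.

The definition of an informative class in [1] also asks for the variance bound on every measurable subset. Read literally, this already excludes the uniform sphere, since all distances within a small cap are small. Our theorem therefore refutes the proposed application to geometric concepts, not the statement under that literal hypothesis.

### 5.3 Classes with no matching prior

For curved decision surfaces there is not even one exceptional input density.

**Proposition 11.** *Let $\varphi:\mathbb R^\ell\to\mathbb R^n$ be continuous and map any three distinct points to linearly independent vectors. Let $D$ be the symmetrized direction of $\varphi(z)$ for a random $z$, and assume that $D$ is diffuse. Measure errors under $T=T_H\times D$, where $T_H$ has full support. If $D_j\to D$ weakly, then no sequence of priors has $\operatorname{err}(P_j,D_j)\to0$.*

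**Proof.** Suppose otherwise, and pass to a subsequence with $P_j\to P$. The proof of (5) did not use full support, so (5) holds. By Fubini's theorem there is a regular point $x=\pm\varphi(z_0)/|\varphi(z_0)|$ in the support of $D$ at which the inequality holds for $T_H$-almost every $h$. By continuity, $G(\cdot,x)$ vanishes on $x^\perp$.

Project the odd measure $\rho_P(y,x)\,dD(y)$ to directions in $x^\perp$. By (2) and Lemma 1(a), its image is zero. By the independence assumption, this projection is injective on

$$\{\pm\varphi(z)/|\varphi(z)|:z\ne z_0\},$$

which is a $\sigma$-compact set of full $D$-measure. Hence $\rho_P(y,x)=0$ for $D$-almost every $y$. But $\rho_P(y,x)\to1$ as $y\to x$, because $x$ is regular. This contradicts the choice of $x$ in the support of $D$. $\square$

Whenever $z$ has a density, the proposition applies to balls and their complements, through $\varphi(z)=(1,z,|z|^2)$. It also applies to the signs of polynomials of degree at most $r$, for every $r\ge2$.

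### 5.4 The role of full support, and open questions

The full-support condition in Theorem 5 cannot simply be dropped. In $\mathbb R^3\otimes\mathbb R^3$, take inputs $x\otimes x'$ and hypotheses $h\otimes h'$ with independent uniform factors. Both distributions are diffuse, and neither is angular Gaussian. Labels and scores are products over the two factors, so the rule is correct for $P\times D$-almost every pair. We do not know a classification of the pairs that are correct only on their own supports.

The constant $\epsilon_0$ of Remark 2 comes from compactness. It would be useful to bound it in terms of $n$ and the distance from $D$ to the angular Gaussians. We also do not know whether rigidity persists for the log-odds weights suggested in [1]. Those weights destroy the equality of the two forms in (2), on which our proof relies.
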